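# CUBE SPLITTING NEEDS NO STOPPING RULE IN THE PLANE

Claude

*Autonomous unpublished manuscript*

A regression function on $[0,1]^d$ is constant on either side of an edge and is observed with noise at $n$ pixels. The cube splitting (CUSP) algorithm of Müller and Song estimates the edge by greedy, unpenalized moves on finer and finer grids. We study the set that this algorithm returns. Suppose that the errors are i.i.d. normal, that both regions satisfy a John condition (corners and fractal edges are allowed), and that the starting grid shows some contrast. For $d=2$ the algorithm may be run down to single pixels. It then attains the local minimax rate within the John class at every such edge, with no logarithmic loss and no knowledge of the jump size or the noise level. For $d\ge3$ there is a sharp critical resolution, given by the site percolation threshold of $\mathbb Z^d$, beyond which the algorithm is inconsistent. A variant, in which a cube moves only if all its subcubes agree, attains the local minimax rate in every dimension in $O(n)$ operations. For this variant, an error moment of order greater than two suffices if the smallest cubes contain a large enough fixed number of pixels.

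*AMS Subject Classification:* Primary 62G05; Secondary 62H35, 60K35.

*Key words and phrases:* Change curve, greedy algorithm, image analysis, John domain, local minimax rate, percolation.

**1. Introduction.** This article is concerned with the accuracy of greedy edge refinement, and with how far the refinement may be carried. Müller and Song (1994) proposed to locate an edge roughly on a grid of big cubes, and then repeatedly to split the cubes and reallocate those on the periphery so as to increase a two-sample statistic. They saw the choice of the final resolution as the difficult step, since small cubes are dominated by noise, and suggested making it by simulation. Their theorem concerns the global maximizer of the statistic, for a true set that is a union of cubes. It gives no guarantee for the algorithm.

Statistical theory for edge estimation generally controls the complexity of the estimate explicitly. This is done either through a restricted class of candidates (Carlstein and Krishnamoorthy (1992), Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995), Kim and Ohn (2026)) or through a penalty on dyadic partitions (Donoho (1999), Castro, Willett and Nowak (2004), Willett and Nowak (2007), Madrid Padilla, Yu and Rinaldo (2021)). The dyadic methods are fast, but their penalties must be matched to the noise and the cited bounds carry logarithmic factors. Bonnerjee, Karmakar and Michailidis (2026) give a linear time method for rectangular regions. A multiscale greedy scheme related to CUSP appears in Chan and Esedoglu (2003). We know of no earlier optimality theorem for unpenalized greedy edge refinement.

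We consider the model
$$y_i=g(x_i)+\epsilon_i,\qquad g=c_11_B+c_21_{B^c},\tag{1}$$
where the $x_i$ are the centers of $n$ congruent cubic pixels that fill $[0,1]^d$, $d\ge2$. The set $B$, the jump size $\Delta=|c_2-c_1|>0$ and the error variance $\sigma^2$ are unknown and may depend on $n$.

The mechanism behind our results is the following. However small a cube is, the chance that noise makes it prefer the wrong side is at most about $1/2$. Only cubes on the periphery can move, so errors spread along connected clusters of such cubes. The critical probability $p_c$ of site percolation on $\mathbb Z^2$ exceeds $1/2$. In the plane the clusters therefore stay small at every level, and the displacements of the edge sum geometrically. For $d\ge3$ one has $p_c<1/2$, and this protection ends at a definite resolution. The idea of comparing an error probability with $p_c$ was used at a single scale, for detection, by Langovoy and Wittich (2011) and by Arias-Castro and Grimmett (2013).

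Section 2 defines the algorithm and states the upper bound, the matching lower bound and the breakdown result. Section 3 gives the variant for all dimensions, and Section 4 discusses examples. The proofs are in Sections 5 and 6.

**2. Convergence and Breakdown of the CUSP Estimate.** At level $j=1,\dots,J$ the domain is divided into $m_j=b_j^{-d}$ closed cubes of side $b_j=2^{1-j}b_1$, each a union of pixels. Put $m=m_J$ and $b=b_J$. Two cubes of a level are *neighbors* if they share a $(d-1)$-dimensional face, and connectedness of families of cubes refers to this relation. For a union of cubes $A$, let $\bar y(A)$ be the mean of the data in $A$, and define
$$T(A)=[\lambda(A)\lambda(A^c)]^{1/2}\,[\bar y(A)-\bar y(A^c)].\tag{2}$$
Here $\lambda$ is Lebesgue measure, and $T(A)=0$ if $A$ or $A^c$ is empty. A cube is *peripheral* if it has a neighbor on the other side of the partition $\{A,A^c\}$. To *move* a cube is to change its side.

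At level 1, take the single cube with the largest $|T|$, and add best neighbors as long as $|T|$ increases. Call the result $B_1$. Level $j\ge2$ starts from $B_{j-1}$ and produces $B_j$ by one of two rules.

*Original rule* (Müller and Song). Consider all additions of peripheral cubes, and all deletions of peripheral cubes that leave a nonempty set without isolated cubes. Make the move that gives the largest $|T|$, breaking ties in a fixed order. Repeat as long as $|T|$ increases.

*Free rule.* Test peripheral cubes one at a time, in any order, and move a tested cube if and only if this increases $|T|$. The level may end at any moment at which every peripheral cube has been tested at least once during the level.

The estimate is $\hat B=B_J$. Since $B$ and $B^c$ have the same edge, we use the loss
$$L(A,B)=\min\{\lambda(A\triangle B),\ \lambda(A\triangle B^c)\}.$$

Distances and arc lengths refer to the maximum norm, and balls are taken within $[0,1]^d$. Let $\Gamma$ be the boundary of $B$ relative to $[0,1]^d$, and put
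$$\rho(x)=\operatorname{dist}(x,\Gamma),\qquad V(r)=\lambda\{\rho\le r\},$$
$$b_*=\Big(\frac{\sigma^2}{n\Delta^2}\Big)^{1/d},\qquad r_n=\max\{b_*,n^{-1/d}\},\qquad \theta=\frac{\Delta}{2\sigma}\Big(\frac nm\Big)^{1/2}.$$
Thus $b_*$ is the side of a cube on which signal and noise balance. We write $\Phi$ for the standard normal distribution function. The assumptions are as follows, with $0<\kappa\le1$.

(A1) Each region $G\in\{B,B^c\}$ contains a point $x_G$ with $\rho(x_G)\ge\kappa$. Every $x\in G$ is joined to $x_G$ by a path $\gamma_x:[0,\ell_x]\to G$, parametrized by arc length from $x$, with $\rho(\gamma_x(t))\ge\kappa t$.

This is the John condition (Martio and Sarvas (1979)).

(A2) There are two first-level cubes whose proportions of design points in $B$ differ by at least $\kappa$.

Under (A1), this holds automatically when $b_1<\kappa$.

(A3) The errors are i.i.d. with mean $0$, variance $\sigma^2>0$, and $E|\epsilon_i/\sigma|^s\le M$ for some $s>2$.

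(A4) Either the errors are normal, or $n/m\ge k_0$. Here $k_0$ is a sufficiently large constant depending only on $d,s,M$ and the number $p$ in the theorem concerned.

Throughout, $c$ and $C$ denote positive constants that depend at most on $d,\kappa,m_1,s,M,p$.

THEOREM 1. *Assume* (A1)–(A4) *and $\Phi(-\theta)\le p<p_c$. Under the free rule,*
$$E\,L(\hat B,B)\le C\,V(\max\{b,b_*\}).\tag{3}$$
*The same holds under the original rule if, in addition, the error distribution is continuous and $s\ge s_0$, where $s_0$ depends only on $d$. In particular it holds for normal errors.*

For $d=2$ one has $p_c>1/2$ (Higuchi (1982)), so we may take $p=1/2$. Hence *in the plane the condition on $\theta$ is void.* If splitting continues until $n/m$ is bounded, the risk is $O(V(r_n))$. The next result shows that this order cannot be improved near any edge of the class.

THEOREM 2. *Let the errors be i.i.d. normal. There are constants $\kappa',c,C>0$ with the following property. Let $B$ satisfy* (A1) *and* (A2)*, and let $r_n\le c$. Let $\mathcal N(B)$ consist of the sets that satisfy* (A1) *and* (A2) *with $\kappa'$ in place of $\kappa$ and agree with $B$ on $\{\rho>Cr_n\}$. Then*
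$$\inf_{\tilde B}\ \sup_{B'\in\mathcal N(B)}E_{B'}L(\tilde B,B')\ge c\,V(r_n),\tag{4}$$
*even if the estimators $\tilde B$ may use $B,c_1,c_2$ and $\sigma$.*

By Lemma 5.1, the tube of radius $r_n$ around the edge of any $B'\in\mathcal N(B)$ has volume at most $CV(r_n)$. So (3) and (4) match on $\mathcal N(B)$. This is optimality within the John class. Faster rates are possible for edges with additional smoothness, and we do not claim that CUSP attains them.

THEOREM 3. *Assume* (A1)*,* (A3)*,* (A4) *and $m\to\infty$. There is $c>0$ such that the following hold with probability tending to one.*

(a) *If $\Phi(-\theta)\ge p>p_c$, then $L(A,B)\ge c$ for every union $A$ of last-level cubes such that no addition of a peripheral cube increases $|T|$. This includes the output of the original rule.*

(b) *If $\theta\to0$, then $L(A,B)\ge c$ for every maximizer $A$ of $|T|$ over any class of unions of last-level cubes that contains all the connected ones.*

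For $d\ge3$ one has $p_c<1/2$ (Campanino and Russo (1985)), and $\Phi(-\theta)=p_c$ corresponds to the critical resolution
$$m_c=\frac{n\Delta^2}{4\sigma^2\,[\Phi^{-1}(1-p_c)]^2}.\tag{5}$$
Suppose that (A1) and (A2) hold, the errors are normal and $m\to\infty$. By Theorems 1 and 3, the original algorithm is consistent if $\limsup m/m_c<1$ and inconsistent if $\liminf m/m_c>1$. We do not treat the case $m/m_c\to1$.

Part (b) shows that in the plane, at fine resolutions, the algorithm is rate optimal although the global maximizer that it was designed to find is inconsistent.

**3. A Linear Time Algorithm for All Dimensions.** The breakdown in Theorem 3 can be removed without estimating $m_c$. Suppose that the last-level cubes have an even number of pixels per side, so that every cube has $2^d$ subcubes.

*Unanimous rule.* Proceed as under the free rule, with one further requirement for a move. The mean of each of the $2^d$ subcubes must be closer to the current mean of the receiving side than to that of the side being left.

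A cube of pure noise now passes the test with probability about $2^{-2^d}$, which is below $p_c$ in every dimension.

THEOREM 4. *Let $d\ge2$ and assume* (A1)–(A4)*. Under the unanimous rule,* (3) *holds with no restriction on $\theta$. In particular, the risk is $O(V(r_n))$ if $n/m$ is bounded.*

Both the free and the unanimous rule can be run in $O(n)$ operations. Compute all cube sums from the pixels upwards, and keep track of the size and the sum of the current set, so that a test costs $O(1)$. At each level, put the peripheral cubes in a queue. Test a cube taken from the queue if it is peripheral and not yet tested. After a move, append the neighbors of the moved cube. Each cube enters the queue at most $2d+1$ times, and $\sum_jm_j\le2n$.

**4. Examples.** For a Lipschitz edge between two connected regions, $V(r)\asymp r$. The optimal rate is then $\max\{\sigma^2/(n\Delta^2),1/n\}^{1/d}$, and consistency requires only $n\Delta^2/\sigma^2\to\infty$. For comparison, at fixed jump size, balancing the bound $(m\log n/n)^{1/2}$ of Müller and Song against the approximation error $m^{-1/d}$ would give $(\log n/n)^{1/(d+2)}$.

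A von Koch snowflake inside the unit square satisfies (A1), with $V(r)\asymp r^{2-\log4/\log3}$. For fixed $\Delta/\sigma$, the same algorithm attains the optimal rate $n^{-(1-\log2/\log3)}$.

Finally, let $B$ be a Euclidean ball and take normal errors with $\Delta=\sigma/2$, the smallest jump in the simulations of Müller and Song. For single pixels, $\Phi(-\theta)\approx0.40$. In the plane this is harmless. For $d=3$, numerical estimates give $p_c\approx0.312$, while cubes of eight pixels have $\Phi(-\theta)\approx0.24$. With this value of $p_c$, the original algorithm stopped at such cubes attains the optimal rate $n^{-1/3}$, and one further split makes it inconsistent.

**5. Proof of Theorems 1 and 4.** We use two facts about site percolation on $\mathbb Z^d$ with parameter $p'$.

(P1) If $p'<p_c$, the size of the open cluster of a given site has an exponentially decaying tail (Aizenman and Barsky (1987), with Kesten (1982), Theorem 5.1). Moreover $p_c\ge1/(2d-1)$, by counting paths.

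(P2) If $p'>p_c$, the proportion of a large box occupied by its largest open cluster converges in probability to the percolation probability, which is positive (Penrose and Pisztora (1996); see also Arias-Castro and Grimmett (2013), Section 4.2). The proportion occupied by the second largest cluster consequently tends to zero.

The rules are invariant under affine changes of the data, so we take $g=\Delta1_B$. Let $\bar\epsilon(Q)$ be the mean error on a level-$j$ cube $Q$. Its standard deviation is $\sigma_j=\Delta(b_*/b_j)^{d/2}$. Put
$$Z_Q=\bar\epsilon(Q)/\sigma_j,\qquad q=ds/2,\qquad \bar b=\max\{b,b_*\}.$$
The Marcinkiewicz–Zygmund inequality gives $E|Z_Q|^s\le C$. By the Berry–Esseen theorem and (A4), the distribution functions of all $Z_Q$ are uniformly as close to $\Phi$ as we require. We shall often use that the cubes meeting a connected set form a connected family.

LEMMA 5.1. *Assume* (A1)*.*

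(a) *$\rho(\gamma_x(t))\ge\kappa\rho(x)/2$ for all $x$ and $t$. For $R\le1$, every $x\in G$ is within distance $R$ of a point of $G$ at which $\rho\ge\kappa R$.*

(b) *$V(r)\to0$ as $r\to0$, uniformly in $B$.*

(c) *$V(R)\le C(R/r)V(r)$ for $0<r\le R$. In particular $V(r)\ge cr$ for $r\le1$.*

PROOF. (a) Use $\rho(\gamma_x(t))\ge\max\{\kappa t,\rho(x)-t\}$, and the point $\gamma_x(\min\{R,\ell_x\})$.

(b) Fix an integer $l>4/\kappa$, and divide any cube into $l^d$ equal subcubes. By (a), applied at its center with $R$ a quarter of its side, one of the subcubes misses $\Gamma$. Iterating gives $V(l^{-j})\le3^d(1-l^{-d})^j$.

(c) We may assume $R\le1$. Take a maximal $10R$-separated subset of $\Gamma$, with $N_R$ points. Then
$$V(R)\le N_R(22R)^d.\tag{6}$$
Within $2R$ of each such point $z$ there are, by (a), points of both regions with $\rho\ge\kappa R$. So the $3R$-ball at $z$ contains cubes $P\subset B$ and $P+e\subset B^c$ of side $\kappa R/2$, with $|e|\le6R$. For $x\in P$ the segment $x+te$, $0\le t\le1$, meets $\Gamma$. Hence $\rho(x+te)\le r$ for a set of $t$ of measure at least $r/(6R)$. By Fubini's theorem, $\{\rho\le r\}$ has volume at least $crR^{d-1}$ in this ball. The balls are disjoint, and (6) gives the claim. ∎

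Let $K=20/\kappa$. On a grid of side $h\le\kappa/K$, call a point *deep* if $\rho\ge Kh$ there. Let $G^h$ be the union of the balls with center $\gamma_x(t)$ and radius $\rho(\gamma_x(t))/2$, over all deep $x\in G$ and all $t$. This set is connected, and $\rho\ge5h$ on it. The cubes that meet $G^h$ form the *core* of $G$. Cubes outside both cores lie in $\{\rho<Kh\}$.

For the current set $A$ at level $j$, write
$$a=\lambda(A),\quad \mu=\bar y(A),\quad \nu=\bar y(A^c),\quad v=1/m_j,\quad w(a)=[a(1-a)]^{1/2},$$
and let $\bar y$ be the grand mean.

LEMMA 5.2. *Let $a_0>0$, $\min\{a,1-a\}\ge a_0/2$ and $v\le a_0/4$. For each cube $Q$ there is a number $\tau$ with*
$$|\tau-(\mu+\nu)/2|\le C_1v|\mu-\nu|,\tag{7}$$
*where $C_1=C_1(a_0)\ge1$, such that moving $Q$ changes $T$ by a positive multiple of $\bar y(Q)-\tau$ for an addition, and of $\tau-\bar y(Q)$ for a deletion. The move preserves the sign of $T$ if $v|\bar y(Q)-\bar y|<w(a)|T(A)|$.*

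PROOF. We have $w(a)T(A)=a(\mu-\bar y)$, and a move changes this quantity by $\pm v(\bar y(Q)-\bar y)$. This gives the last assertion. It also gives the assertion on the change of $T$, with
$$\tau=\bar y+T(A)\,\frac{w(a\pm v)-w(a)}{\pm v}.$$
Since $\bar y+T(A)w'(a)=(\mu+\nu)/2$, Taylor's formula yields (7). ∎

A cube is *pure* if it misses $\Gamma$. Pure neighbors lie in the same region. The *right side* for a pure cube is inside $A$ if it lies in $B$, and outside $A$ otherwise. The *defect* of $A$ is the union of the cubes that are impure or on the wrong side. It contains $A\triangle B$, and splitting does not enlarge it.

A pure cube $Q$ is *obedient* if the following holds at every moment of its level: $T>0$, no single move changes the sign of $T$, and $\bar y(Q)>\tau$ if $Q\subset B$, while $\bar y(Q)<\tau$ if $Q\subset B^c$. Under the unanimous rule we also require the means of its subcubes to lie on the corresponding side of $(\mu+\nu)/2$. An obedient cube is never moved to the wrong side.

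The original rule cannot delete a cube from a component with exactly two cubes. Under that rule we call such a component of $B_j$ a *domino*. Under the other rules, by convention, there are no dominoes. A pure level-$j$ cube is *settled* if at the end of level $j$ it is on the right side, or lies in $B^c$ and belongs to a domino.

The subcubes of a domino $D$ form four consecutive slabs along its long axis. Let $O(D)$ be the event that all subcube means in slab 1 are below all those in slab 2, and all those in slab 4 are below all those in slab 3.

LEMMA 5.3. *Let $j\ge2$.*

(a) *Suppose that the cubes of a connected level-$j$ family, and their neighbors, are obedient. If one cube of the family is settled, then all are.*

(b) *Let $Q$ be settled at level $j-1$, and let all level-$j$ cubes at distance at most $b_{j-1}$ from $Q$ be obedient. Then the subcubes of $Q$ are settled. If $Q\subset B^c$ belongs to a domino $D$, then*
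$$B_j\cap D\ \text{ is a union of dominoes, of volume at most }\ \big(\tfrac12-\tfrac141_{O(D)}\big)\lambda(D).\tag{8}$$

PROOF. Suppose that an obedient cube $P$ ends the level peripheral and on the wrong side. Under the free and unanimous rules this is impossible, because $P$ has been tested. Under the original rule, $P\subset B^c$ and its deletion must be forbidden. At levels $j\ge2$ the current set never has isolated cubes. So $P$ has a neighbor $P'$ in $B_j$ whose only neighbor in $B_j$ is $P$. This $P'$ is peripheral. If it is obedient, its deletion must be forbidden too, and then $P\cup P'$ is a domino.

For (a), an unsettled cube of the family next to a settled one would be peripheral, on the wrong side and in no domino. We have just excluded this.

Part (b) is clear if $Q$ is on the right side, so let $Q\subset B^c$ belong to $D$. The cubes adjacent to $D$ are never added. Hence $B_j\cap D$ is a union of components of $B_j$. Each has a peripheral cube and is therefore a domino. The subcubes of $D$ can be partitioned into $2\times2$ squares, and each square retains at most two cubes. This gives the factor $1/2$.

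Now assume $O(D)$. Suppose that slab 2 is intact and that part of slab 1 remains. That part is a proper subset of its layer of the grid, so it contains a peripheral cube. Deleting this cube isolates nothing, and gives a larger $T$ than any deletion from slab 2. Therefore slab 1 disappears entirely, and so does slab 4. At most half of slabs 2 and 3 remains, which proves (8). ∎

Fix $\zeta\in(0,1/8]$, to be specified. Call a pure level-$j$ cube $Q\subset B^c$ *open* if $\bar y(Q)\ge\Delta/2-\zeta(\Delta+\sigma_j)$. Call a pure $Q\subset B$ open if $\bar y(Q)\le\Delta/2+\zeta(\Delta+\sigma_j)$. Under the unanimous rule, require the inequality for the mean of every subcube. Let $E(x,i)$ be the event that, for all $i<j\le J$, every open level-$j$ cluster meeting the $b_i$-ball at $x$ has at most $2^{(j-i)/2}/3$ cubes.

LEMMA 5.4. *Under the conditions of Theorem 1 or Theorem 4, $\zeta$ can be chosen so that*
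$$P(E(x,i)^c)\le C(b_*/b_i)^q.\tag{9}$$
*Suppose that, from the end of level $i$ up to some moment, every pure cube moved to the wrong side was open. If $E(x,i)$ holds and $x$ is in the defect at that moment, then $x$ is at distance less than $b_i$ from the defect of $B_i$.*

PROOF. The cubes of one level are open independently. For Theorem 1, openness means $\pm Z_Q\ge(1-2\zeta)\theta_j-\zeta$, where
$$\theta_j=\Delta/(2\sigma_j)\ge\theta\ge\max\{0,\Phi^{-1}(1-p)\}.$$
For small $\zeta$ and large $k_0$, its probability is at most a fixed $p'<p_c$. For Theorem 4 take $\zeta=1/8$. Each subcube satisfies its inequality with probability at most $\Phi(1/8)+0.05<0.6$, so we may take $p'=0.6^{2^d}<1/(2d-1)$.

In both cases Markov's inequality also bounds the probability of being open by $C\theta_j^{-s}\le C(b_*/b_j)^q$. Condition on a given cube being open, and apply (P1). Its cluster has more than $u$ cubes with probability at most $C(b_*/b_j)^qe^{-cu}$, for all $u>0$. Hence
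$$P(E(x,i)^c)\le C(b_*/b_i)^q\sum_{l\ge1}2^{(d+q)l}\exp(-c2^{l/2}),$$
which is (9).

A pure cube moved to the wrong side has a neighbor on that side, and this neighbor belongs to the defect. By induction on the moves, each cube of the defect during level $j$ either was in the defect at the start of the level, or lies in an open cluster adjacent to that initial defect. Now trace $x$ back through the levels. On $E(x,i)$, the step at level $j$ has length at most $b_j2^{(j-i)/2}/3=b_i2^{-(j-i)/2}/3$, provided that it starts in the $b_i$-ball at $x$. These lengths sum to less than $b_i$, so every step does start there. ∎

The threshold $\tau$ depends on all earlier moves. The next lemma controls it along the entire run. Put
$$\eta=\kappa/(16m_1^{1/2}),\qquad a_0=4\eta^2,\qquad \delta=\zeta a_0\eta/24.$$
Using Lemma 5.1(b), fix constants $j_0>k\ge2$ such that
$$b_k\le\kappa/K,\qquad 2C_1b_k^d\le\delta,\qquad V(Kb_k)+2^{k-j_0}\le3^{-d}\delta.\tag{10}$$
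We may assume $\bar b\le b_{j_0}$, since otherwise (3) follows from $L\le1$ and Lemma 5.1(c).

Let $\Omega_+$ be the event $T(B_{k-1})>0$. Replacing $(B,y)$ by $(B^c,\Delta-y)$ preserves the assumptions, the run and the loss, and reverses the sign of $T$. The case $T(B_{k-1})<0$ therefore needs no separate treatment.

LEMMA 5.5. *There is an event $H$ with $P(H^c)\le Cb_*^q$ on which $T(B_{k-1})\ne0$, and such that the following hold on $H\cap\Omega_+$.*

(a) *All pure cubes of levels $k,\dots,j_0$ are obedient, and all core cubes of level $k$ are settled.*

(b) *Throughout each level $j>j_0$, $T$ is positive, no single move changes its sign, and both $\tau$ and $(\mu+\nu)/2$ are within $\zeta(\Delta+\sigma_j)$ of $\Delta/2$.*

PROOF. Let $H$ be the intersection of four events:

1. $|\bar\epsilon(Q)|\le\delta\Delta$ for all level-$j_0$ cubes, and under the unanimous rule also for their subcubes.
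2. $\lambda(Q)|\bar\epsilon(Q)|\le\delta\Delta$ for all cubes of all levels.
3. For $j_0\le j\le J$, the average of $|\bar\epsilon(Q)|$ over the level-$j$ cubes in any level-$j_0$ cube is at most $4(\Delta+\sigma_j)$.
4. $E(x,j_0)$ holds at the centers of all level-$j_0$ cubes, and hence for all $x$.

The first and fourth events fail with probability at most $Cb_*^q$, by Markov's inequality and (9). The second fails with probability at most $Cb_*^q\sum_jm_j^{1-s/2}\le Cb_*^q$.

For the third, let $j_*\ge j_0$ be the last level with $\sigma_j\le\Delta$. At a level $j\ge j_*$, an average exceeds $\Delta+2\sigma_j$ with probability at most
$$C\big[\sigma_jm_j^{-1/2}/(\Delta+\sigma_j)\big]^s=Cb_*^q(1+\sigma_j/\Delta)^{-s}.$$
These bounds sum to at most $Cb_*^q$. At coarser levels the average is at most that at level $j_*$, by the triangle inequality. Thus $P(H^c)\le Cb_*^q$.

(a) On $H$, (A2) shows that some first-level mean differs from $\bar y$ by at least $\kappa\Delta/4$. So the first cube selected has $|T|\ge4\eta\Delta$, and this inequality persists throughout the run. Up to level $j_0$, both $\mu$ and $\nu$ lie in $[-\eta\Delta,(1+\eta)\Delta]$. It follows that
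$$w(a)\ge2\eta,\qquad a_0\le a\le1-a_0,\qquad |\mu-\nu|\ge8\eta\Delta,$$
$$3\eta\Delta\le(\mu+\nu)/2\le(1-3\eta)\Delta.\tag{11}$$
By Lemma 5.2 and (10), no move at levels $k,\dots,j_0$ changes the sign of $T$, and $2\eta\Delta\le\tau\le(1-2\eta)\Delta$. On $\Omega_+$, all pure cubes of these levels are therefore obedient.

By Lemma 5.3(a), in each level-$k$ core either all cubes are settled or none is. If none is settled in the core of $B$, then for $A=B_k$,
$$\mu\le(\eta+V(Kb_k)/a_0)\Delta\le2\eta\Delta.$$
If none is settled in the core of $B^c$, then likewise $\nu\ge(1-2\eta)\Delta$. Since $\mu>\nu$, either case contradicts (11).

(b) By (a) and Lemma 5.3(b), the defect of $B_{j_0}$ has volume at most $V(Kb_k)+2^{k-j_0}$. Let $W$ be the union of the level-$j_0$ cubes that touch this defect. Then $\lambda(W)\le\delta$.

Suppose that the current set $A$ at level $j$ has its defect in $W$. Outside $W$ it agrees with $B_{j_0}$ and with $B$, so $\min\{a,1-a\}\ge a_0/2$. Split the sum over $A$ into its parts outside and inside $W$. Events 1 and 3 give
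$$a|\mu-\Delta|\le\delta\Delta+\delta\Delta+4\delta(\Delta+\sigma_j),$$
and the same bound holds for $(1-a)|\nu|$. Hence $|\mu-\Delta|$ and $|\nu|$ are at most $\zeta(\Delta+\sigma_j)/2$. With (7) and (10), this gives the stated bounds on $\tau$ and $(\mu+\nu)/2$. By event 2,
$$v|\bar y(Q)-\bar y|\le(2v+\delta)\Delta<2a_0\eta\Delta\le w(a)|T(A)|,$$
so no move changes the sign of $T$.

Consequently, if the next move puts a pure cube on the wrong side, that cube is open. By Lemma 5.4 and event 4, the defect after the move is still in $W$. Induction on the moves completes the proof. ∎

We now show that errors far from the edge are corrected at coarse levels. Call a cube *quiet* if $|\bar\epsilon(Q)|<\Delta/4$, requiring this of each subcube under the unanimous rule. On $H\cap\Omega_+$, a pure quiet cube of a level $j>j_0$ with $b_j\ge b_*$ is obedient. Let $F(x,i)$ be the event that, for $j_0<j\le i$, all level-$j$ cubes within distance $3Kb_j/\kappa$ of $x$ are quiet. There are boundedly many such cubes at each level, so
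$$P(F(x,i)^c)\le C\sum_{j\le i}(b_*/b_j)^q\le C(b_*/b_i)^q.\tag{12}$$

LEMMA 5.6. *Let $i\ge j_0$ and $\bar b\le b_i\le\rho(x)/K$. On $H\cap\Omega_+\cap F(x,i)$, all level-$i$ cubes that meet the $b_i$-ball at $x$ are settled.*

PROOF. For $k\le j\le i$ let $t_j=\min\{\ell_x,Kb_j/\kappa\}$. Then $\rho\ge Kb_j$ on $\gamma_x[t_j,\ell_x]$. We claim that the level-$j$ cubes containing $\gamma_x(t_j)$ are settled. For $j=k$ they are core cubes.

Assume the claim for $j-1$. By Lemma 5.3(b), the level-$j$ cubes containing $\gamma_x(t_{j-1})$ are settled. By Lemma 5.3(a), so are all those meeting $\gamma_x[t_j,t_{j-1}]$. The cubes involved in these two steps are pure and within $3Kb_j/\kappa$ of $x$, so they are obedient as required.

Finally, apply Lemma 5.3(a) at level $i$ to the cubes meeting $\gamma_x[0,t_i]$ or the $b_i$-ball at $x$. On these sets $\rho\ge10b_i$, by Lemma 5.1(a). ∎

To prove the theorems, we bound the expected volume of the final defect on $H\cap\Omega_+$. By Lemma 5.1(c), the event $H^c$ and the tube $\{\rho<2K\bar b\}$ each contribute at most $CV(\bar b)$ to the risk. Divide the rest of the domain into the shells
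$$S_u=\{r\le\rho<2r\},\qquad r=2^{u+1}K\bar b\le1,\quad u=0,1,\dots$$
By the same lemma,
$$\lambda(S_u)\le V(3r)\le C2^uV(\bar b).\tag{13}$$
For a given shell, let $i_0$ be the first level $i\ge j_0$ with $b_i\le r/K$. Then $b_{i_0}\ge\max\{\bar b,c2^u\bar b\}$.

*Free and unanimous rules.* Let $x\in S_u$, and suppose that $H$, $\Omega_+$, $E(x,i_0)$ and $F(x,i_0)$ hold. By Lemma 5.6, the defect of $B_{i_0}$ misses the $b_{i_0}$-ball at $x$. By Lemmas 5.4 and 5.5(b), $x$ is not in the final defect. By (9), (12) and (13), the shells therefore contribute at most
$$CV(\bar b)\sum_u2^{u(1-q)}\le CV(\bar b).$$
This proves Theorem 4 and the first part of Theorem 1.

*Original rule.* It remains to account for the dominoes. Let $X_{i_0}$ be the union of those dominoes of $B_{i_0}$ that consist of pure cubes in $B^c\cap\{\rho\le3r\}$. Recursively, let $X_j$ be the union of the sets $B_j\cap D$ over those dominoes $D$ of $X_{j-1}$ for which (8) holds.

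The set $X_{j-1}$ is determined by the cube sums of level $j-1$. Given these sums, the subcube means within each pure cube are exchangeable, are independent between cubes, and have no ties. So $O(D)$ has conditional probability $\binom{2^d}{2^{d-1}}^{-2}$. Hence there is $\beta=\beta(d)>0$ with
$$E\lambda(X_j)\le2^{-1-\beta}E\lambda(X_{j-1}).\tag{14}$$

Choose $\alpha\in(0,1)$ with $(1-\alpha)(1+\beta)>1$, and $s_0>2$ with $\alpha ds_0/2>1$. Let $i_1$ be the first level $i\ge i_0$ with $b_i\le2^{1+\alpha u}\bar b$. Then $b_{i_1}\ge\max\{\bar b,c2^{\alpha u}\bar b\}$.

Let $x\in S_u$, and suppose that $H$, $\Omega_+$, $E(x,i_1)$ and $F(x,i_1)$ hold. If $x\in B$, then $x$ is outside the final defect, as before. If $x\in B^c$, we claim that for $i_0\le i\le i_1$ every cube of $B_i$ meeting the $b_i$-ball at $x$ lies in $X_i$.

For $i=i_0$ this follows from Lemma 5.6. For $i>i_0$, all level-$i$ cubes within $7b_i$ of $x$ are obedient. The cube in question was therefore not added at level $i$, so its parent lies in $B_{i-1}$. By induction the parent lies in a domino of $X_{i-1}$, and Lemma 5.3(b) gives (8) for that domino. This proves the claim.

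By Lemma 5.4, $x$ can now be in the final defect only if it is within $b_{i_1}$ of $X_{i_1}$. Such points have volume at most $3^d\lambda(X_{i_1})$. By (9) and (12)–(14), the shell contributes at most
$$CV(3r)\Big[\Big(\frac{b_{i_1}}{b_{i_0}}\Big)^{1+\beta}+\Big(\frac{b_*}{b_{i_1}}\Big)^q\Big]\le CV(\bar b)\,2^u\big[2^{-u(1-\alpha)(1+\beta)}+2^{-u\alpha q}\big].$$
This is summable in $u$, and Theorem 1 follows. ∎

**6. Proof of Theorems 2 and 3.** We keep the notation of Section 5.

PROOF OF THEOREM 2. We construct a hypercube of sets in $\mathcal N(B)$. Use the grid of side $h=1/\lfloor1/r_n\rfloor\in[r_n,2r_n]$. Assign each core cube to its own region. By Lemma 5.1(a), every other cube is at most $C$ steps from a core. In order of this distance, assign each such cube to the side of a neighbor that is closer to the cores.

Every cube is then linked, by a chain of at most $C$ neighbors on its own side, to a cube containing a deep point. It suffices to check this for a core cube. Such a cube contains a point $z$ of one of the balls that define $G^h$, with center $\gamma_x(t)$ say. If $\rho(\gamma_x(t))\ge2Kh$, then $z$ is deep. Otherwise $t\le2Kh/\kappa$, and a path in $G^h$ of length at most $Ch$ joins $z$ to the deep point $x$.

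Take $R=Kh/\kappa$ and the $N_R$ points used in (6). Each has deep points of both regions within distance $2R$. So its $3R$-ball contains two neighboring cubes assigned to opposite sides. These pairs are disjoint, and $N_R\ge cV(h)/h^d$.

At least one cube of each pair is outside the cores. Divide all cubes into $3^d$ cells. In one non-core cube of each pair, call the cell in the middle of the common face *optional*. For $\omega\in\{0,1\}^{N_R}$, let $B_\omega$ be the union of the cells on the side of $B$ after the optional cells with $\omega_l=1$ have changed sides.

We verify (A1) for $B_\omega$. A cube stays connected without its optional cell, and this cell has a neighbor on each side. So every cell is linked by at most $C$ cells of its own side to a cell containing a deep point $x'$. From any point, go to the center of its cell, then through the centers of the chain to $x'$, and then along $\gamma_{x'}$. On the first segment, the distance to the edge of $B_\omega$ is at least the length travelled. From there to $x'$, which takes length at most $Ch$, it is at least $h/6$. At $\gamma_{x'}(t)$ it is at least $\rho(\gamma_{x'}(t))/2\ge\max\{5h,\kappa t/2\}$, because the cores are unchanged. This gives (A1) with a constant $\kappa'\le\kappa/2$.

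The set $B_\omega$ agrees with $B$ on $\{\rho>Kh\}$. By Lemma 5.1(b), for small $r_n$ it satisfies (A2) with $\kappa/2$, and $\lambda(B_\omega\triangle B)\le1/4$. Thus $B_\omega\in\mathcal N(B)$.

Changing one coordinate of $\omega$ gives a Kullback–Leibler divergence of $\Delta^2/(2\sigma^2)$ times the number of design points in an optional cell. If $r_n=b_*$, this number is at most $n(2b_*)^d$, so the divergence is at most $2^{d-1}$. If $r_n=n^{-1/d}$, the cubes are pixels and the optional cells contain no design points.

Replace $\tilde B$ by whichever of $\tilde B$ and $\tilde B^c$ is closer to $B$. Then $\lambda(\tilde B^c\triangle B_\omega)\ge1/4$, and so $L(\tilde B,B_\omega)\ge\lambda(\tilde B\triangle B_\omega)/4$. Assouad's lemma (Tsybakov (2009), Section 2.7) now bounds the maximal risk from below by $cN_R(h/3)^d\ge cV(r_n)$. ∎

PROOF OF THEOREM 3. In both parts $\theta$ is bounded, so $\Delta\le C\sigma_J$. Let $B^\circ$ be the union of the pure last-level cubes in $B$. The sums of $Z_Q/m$ over the cubes inside $B^\circ$, and over those outside it, tend to zero in probability. Also $m^{-1}\sum_QZ_Q^2\le2$ with probability tending to one, since $s>2$.

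Fix a small $\delta'>0$, and consider any union of cubes $A$ with $\lambda(A\triangle B)\le\delta'$. Eventually $\lambda(A\triangle B^\circ)\le2\delta'$. By the Cauchy–Schwarz inequality, the sum of $|Z_Q|/m$ over $A\triangle B^\circ$ is at most $2\sqrt{\delta'}$. Both regions have volume at least $\kappa^d$. Therefore, with probability tending to one and simultaneously for all such $A$,
$$|\mu-\Delta|+|\nu|+|\tau-\Delta/2|\le C\sqrt{\delta'}\,\sigma_J.\tag{15}$$
By the symmetry between the two regions, it suffices to exclude these sets $A$.

(a) Choose $\zeta>0$ and $k_0$ so that $P(Z_Q>\theta+\zeta)$ and $P(Z_Q<-\theta-\zeta)$ are both at least a fixed $p'>p_c$. Call such cubes high and low, respectively. Take $C\sqrt{\delta'}\le\zeta$ in (15). Then $\bar y(Q)>\tau$ for every high cube and $\bar y(Q)<\tau$ for every low cube, wherever the cube lies.

The high cubes contain a site percolation with parameter $p'$. Apply (P2) to the whole grid, and to a box of side about $\kappa/2$ inside each region. With probability tending to one, the largest clusters of the two boxes both lie in the largest cluster of the grid. So there is a connected family of high cubes with volume at least $c$ in each region, where $c$ does not depend on $\delta'$. The same holds for low cubes.

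Suppose that no addition increases $|T(A)|$. If $T(A)\ge0$, Lemma 5.2 shows that $A$ contains every high cube with a neighbor in $A$. So $A$ contains either all cubes of the high family or none. If $T(A)<0$, the same applies to the low family. In either case $\lambda(A\triangle B)\ge c$, which is impossible once $\delta'<c$.

(b) Let $A_0$ consist of the odd-numbered layers of cubes perpendicular to the first axis, one row along that axis, and all remaining cubes with $Z_Q>0$. This set is connected. The moment bounds give $E\max\{Z_Q,0\}\ge c$. By the law of large numbers, and since $\Delta=o(\sigma_J)$,
$$T(A_0)\ge2\lambda(A_0)\,[\bar y(A_0)-\bar y]\ge(c-o_P(1))\,\sigma_J.$$
By (15), every $A$ with $\lambda(A\triangle B)\le\delta'$ has $|T(A)|\le(C\sqrt{\delta'}+o(1))\sigma_J$. For small $\delta'$, no such $A$ is a maximizer. ∎
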